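# Tight Bounds for Incremental Maximization with β-Accountable Objectives for β ≤ 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

In incremental maximization, a ground set must be ordered so that every prefix is competitive with the best set of the same size. For monotone, $\beta$-accountable objectives, Disser and Weckbecker (ESA 2025) bounded the deterministic competitive ratio by $\delta(\beta)=\frac1{2\beta}+1+\sqrt{\frac1{4\beta^2}+1}$ and left a gap for every $\beta\in(0,1]$. We prove that $\delta(\beta)$ is the exact ratio if and only if $\beta\le\frac12$. In particular, the ratio for $\beta=\frac12$ is $2+\sqrt2$, where the previous lower bound was $8/3$. For $\beta\in[\frac12,1]$, we place the ratio between $9/(4\sqrt\beta)$ and $(1+\sqrt2)/\sqrt\beta$, and we show that the latter value is exact for $\beta\in[\frac12,0.501]$.

**2012 ACM Subject Classification** Theory of computation → Online algorithms; Mathematics of computing → Combinatorial optimization

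**Keywords and phrases** incremental maximization, competitive analysis, accountability, lower bounds

## 1 Introduction

A network that takes years to build is in use long before it is finished. The order of construction should therefore make every intermediate stage nearly as valuable as a network planned for that size alone. The *incremental maximization* (IncMax) problem asks how much value must be lost by committing to a single order.

An instance consists of a countable set $U$ and a monotone objective $f\colon 2^U\to\mathbb R_{\ge0}$. For $C\in\mathbb N$ with $C\le|U|$, let
$$\mathrm{Opt}(C):=\sup\{f(S)\mid S\subseteq U,\ |S|=C\},$$
which we assume to be finite. An *incremental solution* is an ordering $\pi$ of $U$, and $\pi(C)$ denotes the set of its first $C$ elements. It is *$\rho$-competitive* if $\mathrm{Opt}(C)\le\rho f(\pi(C))$ for all $C$. The *competitive ratio* of an instance is the infimum of all $\rho\ge1$ for which such a solution exists. That of a class is the supremum over its instances. All solutions in this paper are deterministic, and running time is not restricted.

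Monotonicity alone does not give a finite ratio, because a valuable set may have only worthless proper subsets. Disser and Weckbecker [6] excluded this behavior with the following condition.

▶ **Definition 1** ([6]). *Let $\beta\in(0,1]$. The function $f$ is* $\beta$-accountable *if each finite $S\subseteq U$ has an ordering $(e_1,\dots,e_{|S|})$ with*
$$f(\{e_1,\dots,e_i\})\ge\beta\frac{i}{|S|}f(S)\qquad\text{for } i=1,\dots,|S|.$$

The case $\beta=1$ is the accountability of Bernstein et al. [1]. The class for $\beta=\frac12$ contains all monotone subadditive functions [6]. We write $\rho^*(\beta)$ for the competitive ratio of the class of monotone, $\beta$-accountable instances. The main theorem of [6] states that
$$\frac1\beta\left(1+\frac1{\lceil1/\beta\rceil+1}\right)\le\rho^*(\beta)\le\delta(\beta):=\frac1{2\beta}+1+\sqrt{\frac1{4\beta^2}+1}.$$
These bounds approach each other as $\beta\to0$. To our knowledge, $\rho^*(\beta)$ was not known for any value of $\beta$.

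### Our results

Our main result closes the gap on half of the parameter range.

▶ **Theorem 2.** *For every $\beta\in(0,\frac12]$, IncMax with a monotone, $\beta$-accountable objective has competitive ratio exactly*
$$\rho^*(\beta)=\frac1{2\beta}+1+\sqrt{\frac1{4\beta^2}+1}.$$
*The lower bound holds already for finite ground sets.*

The guarantee of the scaling algorithm of [6] is thus best possible in this range. In particular, $\rho^*(\frac12)=2+\sqrt2$. Any better guarantee for subadditive objectives must therefore use more than $\frac12$-accountability. We do not claim a lower bound for subadditive objectives themselves.

The second result shows that the formula for the ratio changes at $\beta=\frac12$.

▶ **Theorem 3.** *For every $\beta\in[\frac12,1]$,*
$$\max\left\{\frac{2+\sqrt2}{2\beta},\ \frac9{4\sqrt\beta}\right\}\le\rho^*(\beta)\le\frac{1+\sqrt2}{\sqrt\beta}.$$
*The upper bound holds with equality for $\beta\in[\frac12,0.501]$.*

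▶ **Corollary 4.** *For $\beta\in(0,1]$, we have $\rho^*(\beta)=\delta(\beta)$ if and only if $\beta\le\frac12$.*

We do not determine the ratio for $\beta>0.501$. There, our bounds differ by a factor of less than $1.073$. The following table gives some values.

| $\beta$ | bounds from [5, 6] | this paper |
|---|---|---|
| $1/4$ | $[4.8,\ 5.237]$ | $3+\sqrt5\approx5.236$ |
| $1/3$ | $[3.75,\ 4.303]$ | $(5+\sqrt{13})/2\approx4.303$ |
| $1/2$ | $[2.666,\ 3.415]$ | $2+\sqrt2\approx3.414$ |
| $3/4$ | $[2.246,\ 2.869]$ | $[2.598,\ 2.788]$ |

Our hard instances force a solution through many levels of growing value, until the elements spent on earlier levels leave it no way to continue. A solution could save elements by abandoning a set before it is complete. We punish each such stopping point with an additional set. These sets offer shortcuts of their own, which must be punished on the next level, and so on. The main work is to show that this cascade never produces a cheaper way through a level.

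### Related work

Bernstein et al. [1] introduced the framework and proved $2.18\le\rho^*(1)\le\varphi+1$, where $\varphi$ is the golden ratio. Disser et al. [5] raised the lower bound to $2.246$, and this bound carries over to all $\beta$. They also reduced the case $\beta=1$ to *separable* instances, whose objective is a maximum of uniform modular functions on disjoint sets.

We build on several ideas from these papers and from [6]. Our instances are separable ones in which the value of a set jumps upon completion. This jump, and a single element that must be taken first, appear in the two-set lower bound of [6]. Generating a hard instance from a recurrence that no solution can sustain follows [5]. Our algorithm concatenates good sets as in [1] and selects them by density as in [6], but it may skip some of them.

For monotone submodular objectives, the greedy algorithm is $\frac{\mathrm e}{\mathrm e-1}$-competitive [7]. Bienkowski et al. [2] recently obtained the ratio $1.373$ by adaptive scaling, along with a lower bound of $1.25$. Other variants have a growing knapsack constraint [4] or a cumulative objective [3].

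## 2 General Bounds

We will use that $\delta(\beta)>1+1/\beta$, and that $\delta(\beta)$ is the larger of the two distinct roots of
$$q(\rho):=\beta\rho^2-(1+2\beta)\rho+1.$$

### 2.1 Upper Bound

Let $\rho=\delta(\beta)$ if $\beta\le\frac12$, and let $\rho=(1+\sqrt2)/\sqrt\beta$ otherwise. The upper bound for $\beta\le\frac12$ is due to [6]. We include it because one algorithm covers both ranges.

Fix $\varepsilon>0$ and an instance. Definition 1 gives $f(S)\le|S|\,\mathrm{Opt}(1)/\beta$ for finite, non-empty $S$, so we may assume $\mathrm{Opt}(1)>0$.

Set $v_0=0$. For $k=1,2,\dots$, as long as some finite, non-empty set has value above $\rho v_{k-1}$, let
$$w_k:=(1+\varepsilon)\inf\left\{\frac{|S|}{f(S)}\;\middle|\;0<|S|<\infty,\ f(S)>\rho v_{k-1}\right\}>0.$$
Choose such a set $S_k$ with $|S_k|\le w_kf(S_k)$, and put $v_k:=f(S_k)$. The sequence $(w_k)$ is non-decreasing. Whenever $w_{i+1}$ is defined,
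$$\mathrm{Opt}(C)\le\max\{\rho v_i,\ (1+\varepsilon)C/w_{i+1}\}\qquad\text{for all }C.\tag{1}$$

We arrange the indices in a tree with root $0$. Set $T_0=t_0=0$ and write $G_i:=\beta(\rho w_{i+1}-t_i)$. The parent $a(k)$ of $k\ge1$ is the largest $i\le k-2$ with $G_i\ge w_k$. If there is no such $i$, then $a(k):=k-1$. Put $T_k:=T_{a(k)}+|S_k|$ and $t_k:=T_k/v_k$. Then
$$t_k\le w_k+t_{a(k)}/\rho^{\,k-a(k)}.\tag{2}$$

▶ **Lemma 5.** *Every index $k\ge1$ satisfies $G_{a(k)}\ge w_k$.*

**Proof.** The statement holds by definition if $a(k)\le k-2$.

Let $\beta\le\frac12$. By (2) and induction, $t_{k-1}\le\frac\rho{\rho-1}w_k$. Hence $G_{k-1}\ge\beta(\rho-\frac\rho{\rho-1})w_k=w_k$, because $q(\rho)=0$.

Let $\beta>\frac12$, and put $b:=1/\sqrt\beta\in[1,\sqrt2)$ and $\sigma:=\sqrt2-1=b/\rho$. Let $M_k:=\max\{0,G_0,\dots,G_{k-1}\}$. We prove the statement by induction, together with the invariant $t_k\le bM_k$, which holds for $k=0$.

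**Case 1: $a(k)=k-1$.** Here $M_{k-1}<w_k$, so $t_{k-1}\le bw_k$. Therefore
$$G_{k-1}\ge\beta(\rho-b)w_k=\sqrt2\,w_k/b\ge w_k.$$
By (2), $t_k\le(1+\sigma)w_k=\sqrt2\,w_k\le bM_k$.

**Case 2: $a(k)\le k-2$.** We have $M_k\ge G_{k-1}\ge w_k/(\sigma b)-M_k/b$, so $w_k\le2\sigma bM_k$. Since $1/\rho\le\sigma$, inequality (2) gives $t_k\le(2\sigma+\sigma^2)bM_k=bM_k$. ◀

▶ **Theorem 6.** *We have $\rho^*(\beta)\le\delta(\beta)$ for $\beta\le\frac12$, and $\rho^*(\beta)\le(1+\sqrt2)/\sqrt\beta$ for $\beta\ge\frac12$.*

**Proof.** The two bounds agree at $\beta=\frac12$. If there is a last index $m$, take the path from $0$ to $m$ in the tree.

Otherwise, we claim that each node has finitely many children. Suppose that $i$ has infinitely many. By Lemma 5, $(w_k)$ has a finite limit $w$. Along the children $k$ of $i$, (2) gives $G_k\ge\beta(\rho-1)w-o(1)$. In both ranges $\beta(\rho-1)>1$, so some $k>i$ has $G_k\ge w$. All indices from $k+2$ on then have parent at least $k$, a contradiction. By Kőnig's lemma, we can take an infinite path from $0$.

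List the sets $S_k$ along the path, each in the order of Definition 1, and keep repeated elements for now. Let $L(C)$ be the set of the first $C$ entries. If $i=a(k)$ and $k$ are consecutive on the path and $T_i<C\le T_k$, then
$$\rho f(L(C))\ge\max\left\{\rho v_i,\ \frac{\beta\rho(C-T_i)}{w_k}\right\}\ge\max\left\{\rho v_i,\ \frac C{w_{i+1}}\right\}.\tag{3}$$
For the second inequality, we may assume $C>\rho v_iw_{i+1}$. Then $T_i=t_iv_i\le t_iC/(\rho w_{i+1})$, so $\beta\rho(C-T_i)\ge CG_i/w_{i+1}$, and Lemma 5 applies.

If the path is finite, append the remaining elements of $U$. This is harmless, since $\mathrm{Opt}(C)\le\rho v_m$ for all $C$. If it is infinite, insert them so sparsely that every prefix of length $C$ contains at least $C/(1+\varepsilon)$ original entries. Finally, delete repetitions, which only enlarges the prefix sets. By (1) and (3), the resulting ordering is $(1+\varepsilon)^2\rho$-competitive. Let $\varepsilon\to0$. ◀

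### 2.2 Lower Bound

The notation of Section 2.1 is no longer needed, and we reuse some of its letters.

▶ **Definition 7.** *A* block instance *with parameter $\beta$ has a finite ground set partitioned into blocks $B$ with values $v(B)>0$. Its objective is $f(S)=\max_Bf_B(|S\cap B|)$, where*
$$f_B(k)=\begin{cases}\beta k\,v(B)/|B|,&k<|B|,\\ v(B),&k=|B|.\end{cases}$$

▶ **Observation 8.** *The objective of a block instance is monotone and $\beta$-accountable.*

**Proof.** Each $f_B$ is non-decreasing. Given $S\neq\emptyset$, let $B$ attain $f(S)$, and list the $k$ elements of $S\cap B$ first. A prefix of length $i\le k$ has value at least $\beta i\,v(B)/|B|\ge\beta\frac ikf(S)\ge\beta\frac i{|S|}f(S)$. Longer prefixes have value $f(S)$. ◀

We reduce the lower bound to a recurrence in two variables. For $K>\lambda>1$, let $z^*:=1-1/\lambda$. For $z\in(0,z^*]$, put
$$g:=K(1-z),\qquad P:=\frac{1+z}{zg},\qquad\theta:=(\lambda-1)(1-z).$$
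For $x,y\ge0$, define
$$\Phi_z(x,y):=\begin{cases}\left(Px,\ \frac1K+\frac yg+Px\right),&y>\theta,\\[2pt] \left(Px,\ \frac1K+\frac yg+\frac xg\right),&y\le\theta.\end{cases}$$
Since $P\ge1/g$, both coordinates are non-decreasing in $x$ and $y$. As functions of $(z,x,y)$, the first coordinate is continuous and the second is lower semicontinuous. The *orbit* at $z$ is
$$(x_0,y_0):=\left(\frac z\lambda,\frac{1+z}\lambda\right),\qquad(x_{k+1},y_{k+1}):=\Phi_z(x_k,y_k).$$

▶ **Definition 9.** *A pair $(\lambda,K)$ with $K>\lambda>1$ is* admissible *if, for every $z\in(0,z^*]$, we have $P>1$ and $y_k>z$ for all $k\ge0$.*

▶ **Theorem 10.** *Let $\beta\in(0,1]$ and $\rho>1/\beta$. If $(\lambda,K)=(\beta\rho,\beta\rho^2)$ is admissible, then some block instance with parameter $\beta$ has competitive ratio at least $\rho$.*

We first describe the instance. Note that $K=\lambda\rho$ and $1<\lambda\le\rho$.

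**Levels.** Let $n$ be a large integer and $z_j:=jz^*/n$ for $j=0,\dots,n$. Start with $w_0=1$, $T_0=0$ and $v_0=\rho\lambda$, and set
$$w_{j+1}:=\lambda(1-z_j)w_j,\qquad T_{j+1}:=T_j+w_jv_j,\qquad v_{j+1}:=\frac{T_{j+1}}{z_{j+1}w_{j+1}},$$
where the last definition is made only for $j<n$. Then $T_j=z_jw_jv_j$ for $j\le n$, and
$$w_0\le w_1\le\dots\le w_n=w_{n+1}.$$
Intuitively, level $j$ begins at value $v_j$, a unit of value costs at least $w_j$ elements there, and the solution has already spent $T_j$ elements on earlier levels.

Let $N(z):=\frac{1+z}{K(1-z)}$. We have $N(0)>0$ and $N(z)=zP>z$ on $(0,z^*]$. Hence there is $\eta>0$, independent of $n$, with $N(z)\ge z+2\eta$ on $[0,z^*]$. For $n\ge1/\eta$ and $j<n$, this gives
$$p_j:=\frac{v_{j+1}}{\rho v_j}=\frac{N(z_j)}{z_{j+1}}\ge1+\eta.\tag{4}$$

**States and blocks.** We call $\rho f_B(k)$ the *reach* of $k$ elements of a block $B$. It is the largest optimum value against which these elements are $\rho$-competitive. A *state* is a pair $(F,X)$, which represents the possibility of having reach $X$ after spending $F$ elements.

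We define states and blocks level by level. Level $j$ has the following finitely many states.

- **(S1)** The state $(T_j,v_j)$.
- **(S2)** The state $(T_j+Xw_j/\lambda,\ X)$ for every number $X>v_j$ of the form $\min\{\lambda k/w_j,\lambda v_j\}$ with $k\in\mathbb N$.
- **(S3)** If $j\ge1$, the state $(T_{c(B)}+k,\ \rho f_B(k))$ for every block $B$ of level $j-1$ and every $k\le|B|$ with $\rho f_B(k)>v_j$. Here $c(B)$ is the class of $B$, defined next.

For each state $(F,X)$ of level $j$, we create a new block $B$ of level $j$ with
$$v(B)=X,\qquad|B|=\lceil F+Xw_{j+1}/\lambda\rceil.\tag{5}$$
Its *class* is $c(B):=j$ if $|B|<w_{j+1}v(B)$, and $c(B):=j+1$ otherwise. By (4) and induction, all blocks of level $j$ have values in $[v_j,\lambda v_j]$.

Finally, we add a block $\{e_0\}$ of value $\lambda$, which has no level or class. Its reach is $v_0$.

The size in (5) is chosen so that a solution in state $(F,X)$ cannot switch to a block of class above $j$ in time. The next lemma shows that the blocks added for this purpose are never too cheap.

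▶ **Lemma 11.** *If $n$ is large enough, every block $B$ of level $j$ satisfies $|B|\ge w_jv(B)$.*

**Proof.** Give a state $(F,X)$ of level $j$ the coordinates
$$x:=\frac{T_j}{w_jX}=\frac{z_jv_j}X,\qquad y:=\frac F{w_jX}.$$
By (5), its block $B$ satisfies
$$|B|/X\ge w_j(y+1-z_j).\tag{6}$$
It therefore suffices to show $y\ge z_j$. State (S1) has $y=z_j$. A state of type (S2) has
$$x\ge z_j/\lambda,\qquad y=x+1/\lambda\ge(1+z_j)/\lambda.\tag{7}$$
The last quantity exceeds $z_j$, by admissibility if $z_j>0$ and trivially otherwise.

We call a state of type (S3) a *child* of the state whose block defines it. State (S1) has no children, because $\rho v_j\le v_{j+1}$. So every state of type (S3) descends from one of type (S2).

Let $(F',X')$ be a child of a state $(F,X)$ of level $j$, obtained from $k$ elements of its block $B$. Then $X'\le\rho X$, so
$$1<\frac{X'}{v_{j+1}}\le\frac1{p_j}\cdot\frac X{v_j}\le\frac\lambda{p_j}.$$
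This has two consequences. First, by (4), every line of descent has at most $H:=\log\lambda/\log(1+\eta)$ steps, and $H$ does not depend on $n$. Second, $p_j<\lambda$ gives $z_{j+1}>1/(K\lambda)$. For large $n$, we thus have $z_j\ge\zeta:=1/(2K\lambda)$.

We claim that the coordinates of the child satisfy
$$(x',y')\ge\Phi_{z_j}(x,y)\qquad\text{componentwise.}\tag{8}$$
Evaluate $g,P,\theta$ at $z_j$, and note that $\rho w_{j+1}=gw_j$. From $X'\le\rho X$ we obtain
$$\frac{T_j}{w_{j+1}X'}\ge\frac xg,\qquad x'=\frac{T_{j+1}}{w_{j+1}X'}\ge\frac{1+z_j}{z_j}\cdot\frac xg=Px.$$
Moreover, $X'\le\rho kX/|B|$ and (6) give
$$\frac k{w_{j+1}X'}\ge\frac{y+1-z_j}g=\frac1K+\frac yg.$$
Since $F'\ge T_j+k$, this proves (8) for $y\le\theta$. If $y>\theta$, then (6) gives $|B|/X>w_{j+1}$. In this case $c(B)=j+1$ and $F'=T_{j+1}+k$, which again proves (8).

For $1\le\ell\le H$ and $(a_0,\dots,a_\ell)\in[\zeta,z^*]^{\ell+1}$, let $h_\ell(a_0,\dots,a_\ell)$ be the second coordinate of
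$$\Phi_{a_{\ell-1}}\circ\dots\circ\Phi_{a_0}\left(\frac{a_0}\lambda,\frac{1+a_0}\lambda\right),$$
minus $a_\ell$. By the monotonicity and semicontinuity of $\Phi$, the function $h_\ell$ is lower semicontinuous. The set $\{h_\ell>0\}$ is therefore relatively open. By admissibility, it contains the compact diagonal $a_0=\dots=a_\ell$. Hence there is $\varepsilon>0$ such that, for all $\ell\le H$, we have $h_\ell>0$ whenever the arguments differ pairwise by at most $\varepsilon$.

Take $n\ge H/\varepsilon$. Consider a state of level $j$ that descends in $\ell\ge1$ steps from a state of type (S2). By (7), (8) and monotonicity, it satisfies $y-z_j\ge h_\ell(z_{j-\ell},\dots,z_j)>0$. ◀

**Proof of Theorem 10.** Take $n$ as in Lemma 11. Every block other than $\{e_0\}$ then satisfies $|B|\ge w_{c(B)}v(B)$. Since $w_n=w_{n+1}$, no block has both level $n$ and class $n$. We use the following fact three times.

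**(∗)** *Let $B$ have level at least $j$, and let $Y\le\lambda v_j$. If $k$ elements of $B$ have reach at least $Y$, then $k\ge Yw_{c(B)}/\lambda$.*

Indeed, for $k<|B|$ the reach is at most $\lambda k/w_{c(B)}$, and for $k=|B|$ we have $k\ge w_{c(B)}v_j$.

Suppose that an ordering $\pi$ satisfies
$$\rho f(\pi(t))>\mathrm{Opt}(t)\qquad\text{for all }t\in\{1,\dots,|U|\}.\tag{9}$$
Every block other than $\{e_0\}$ has $|B|\ge v(B)>1$, so each of its elements alone has value at most $\beta$. As $\mathrm{Opt}(1)=\lambda=\rho\beta$, the ordering starts with $e_0$.

The reach of $B$ at time $t$ is the reach of $|B\cap\pi(t)|$ elements of $B$. Let $m_j(t)$ count the elements of $\pi(t)\setminus\{e_0\}$ in blocks of class at most $j$, with $m_{-1}(t)=0$. Let $\tau_j$ be the first time at which some block has reach above $\lambda v_j$. This time exists, since (S2) provides a block of value $\lambda v_j$.

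We show by induction on $j=0,\dots,n$ that *there is a block of level $j$ and class $j$, and $m_j(\tau_j)\ge T_{j+1}$.* For $j=n$, this is a contradiction.

Fix $j$. If some block has reach above $v_j$ at time $t$, then $t\ge\tau_i$ for all $i<j$, because $v_j\ge\lambda v_i$. At such a time, the induction hypothesis gives
$$m_{i-1}(t)\ge T_i\qquad\text{for }i=0,\dots,j.\tag{10}$$
Define
$$R(t):=\max\bigl(\{v_j\}\cup\{X\mid(F,X)\text{ is a state of level }j,\ F\le m_j(t)\}\bigr).$$
This function is non-decreasing and at most $\lambda v_j$.

**Step 1: At times $t<\tau_j$, every block of class at most $j$ has reach at most $R(t)$.**

Let such a block $B$ have $k$ elements in $\pi(t)$ and reach $Y$. We may assume $v_j<Y\le\lambda v_j$. By (10), $m_j(t)\ge T_{c(B)}+k$. Blocks of level $i\le j-2$ have reach at most $\rho\lambda v_i\le v_j$, so $B$ has level $j-1$ or $j$.

If the level is $j-1$, then $(T_{c(B)}+k,Y)$ is a state of type (S3). If the level is $j$, then $c(B)=j$, and (∗) gives $Y\le X:=\min\{\lambda k/w_j,\lambda v_j\}$. The state of type (S2) for this $X$ has $F\le T_j+k$. In both cases, $Y\le R(t)$.

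**Step 2: At times $t\le\tau_j$, every block of class above $j$ has reach at most $R(t)$.**

Otherwise, let $t$ be the first time at which such a block $B$ has reach above $R(t)$. Then $t\ge2$. By (10), $m_j(t)\ge T_j$. Hence there is a state $(F,X)$ of level $j$, possibly (S1), with $X=R(t)$ and $F\le m_j(t)$.

The block $B$ has level at least $j$. By (∗), it has at least $Xw_{j+1}/\lambda$ elements in $\pi(t)$. Neither these elements nor $e_0$ are counted by $m_j(t)$, so
$$t-1\ge F+Xw_{j+1}/\lambda.$$
By (5), the block of the state $(F,X)$ has at most $t-1$ elements. Thus $\mathrm{Opt}(t-1)\ge X$. On the other hand, Step 1, the choice of $t$ and $v_0\le v_j$ give $\rho f(\pi(t-1))\le R(t-1)\le X$. This contradicts (9).

**Step 3: Passing level $j$ costs $w_jv_j$ further elements.**

Let $B$ have reach above $\lambda v_j$ at time $\tau_j$. It is not $\{e_0\}$, and by Step 2 its class is at most $j$. Blocks of level $i<j$ have reach at most $\rho\lambda v_i\le\lambda v_j$. So $B$ has level $j$ and class $j$. By (∗), it has at least $w_jv_j$ elements in $\pi(\tau_j)$. With (10), we obtain $m_j(\tau_j)\ge T_j+w_jv_j=T_{j+1}$.

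This completes the induction, so no ordering satisfies (9). ◀

## 3 Incremental Maximization for Small and Large β

It remains to find admissible pairs. We put $D:=zg-1$ and reduce the condition on the orbit to finitely many inequalities. For $m\ge0$, a *certificate* at $z$ is one of the following two statements.

- **(A$_m$)** $y_0,\dots,y_m>z$ and $x_m\ge D$.
- **(B$_m$)** $y_0,\dots,y_m>\theta$ and $x_{m+1}+\lambda/K\ge\theta$.

▶ **Lemma 12.** *Let $K>\lambda>1$ and $z\in(0,1-1/\lambda]$.*

**(i)** *If $P>1$ and a certificate holds, then $y_k>z$ for all $k\ge0$.*

**(ii)** *If a certificate holds at $z$ for a pair $(\bar\lambda,\bar K)$ with $\bar K>\bar\lambda\ge\lambda$ and $\bar K\ge K$, then it holds at $z$ for $(\lambda,K)$.*

**Proof.** (i) The sequence $(x_k)$ is increasing. Both branches of $\Phi_z$ satisfy
$$y_{k+1}-z\ge\frac{(y_k-z)+(x_k-D)}g,\tag{11}$$
so induction settles (A$_m$). If $y_k>\theta$, then
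$$y_{k+1}>\frac1K+\frac\theta g+x_{k+1}=\frac\lambda K+x_{k+1}.$$
Thus (B$_m$) gives $y_k>\theta$ for all $k$. Finally, $\theta\ge z$ because $z\le1-1/\lambda$.

(ii) Passing from $(\bar\lambda,\bar K)$ to $(\lambda,K)$ does not increase $g$, $D$ or $\theta$, and it does not decrease $P$, $1/K$, $x_0$ or $y_0$. By induction, it does not decrease any $x_k$ or $y_k$. It also does not increase
$$\theta-\lambda/K=\lambda(1-z-1/K)-(1-z),$$
since $1-z\ge1/\lambda>1/K$. ◀

### 3.1 The Range β ≤ 1/2

For moderate $\lambda$, the first condition in Definition 9 implies the second.

▶ **Proposition 13.** *Let $1<\lambda\le1.71$ and $K>\lambda$. If $P>1$ for all $z\in(0,z^*]$, then $(\lambda,K)$ is admissible.*

**Proof.** Put $s:=\lambda-1$. At $z=z^*$, the condition $P>1$ reads
$$K<\kappa(s):=\frac{(1+s)(1+2s)}s=2s+3+\frac1s.\tag{12}$$
By Lemma 12, it suffices to give a certificate for every $z$.

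**Case 1: $s\le0.6$.** Let $Q:=1+s+s^2$ and
$$z^\circ:=\frac{2s^2(1+s)}{(1+2s)Q}.$$
The inequality $z\ge z^\circ$ is equivalent to $x_0+\lambda/\kappa(s)\ge\theta$. We have $\lambda/\kappa(s)=\frac s{1+2s}<\frac1\lambda$. So for $z\ge z^\circ$, we get $y_0=x_0+1/\lambda>\theta$ and $x_1+\lambda/K\ge\theta$. This is (B$_0$).

Now let $z<z^\circ$. We have $z^\circ\le\frac13$, as this is equivalent to $3s^2+4s^3\le1+3s$. The function $\kappa(s)z(1-z)-1-z/\lambda$ is an upper bound on $D-x_0$ and is increasing on $[0,\frac13]$. Its value at $z^\circ$ is
$$-\frac{1+2s-s^2-6s^3-3s^4}{(1+2s)Q^2}.$$
The numerator is concave for $s\ge0$ and positive at $s=0$ and $s=0.6$. Hence $D<x_0$. Also $y_0>1/\lambda>z$, so (A$_0$) holds.

**Case 2: $0.6<s\le0.71$.** The function $\kappa$ is convex, with $\kappa(0.6)<5.87$ and $\kappa(0.68),\kappa(0.71)<5.831$. By (12) and Lemma 12(ii), it suffices to give certificates for the two pairs
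$$(\lambda,K)=(1.68,\,5.87)\qquad\text{and}\qquad(\lambda,K)=(1.71,\,5.831).$$
We set $\hat z:=0.29$ for the first pair and $\hat z:=0.298$ for the second.

We first record how the orbit depends on $z$. We have
$$x_k=\frac{z^{1-k}}{\lambda K^k}\left(\frac{1+z}{1-z}\right)^k,\qquad\frac{\mathrm d}{\mathrm dz}\ln x_k=\frac{2k}{1-z^2}-\frac{k-1}z.$$
Thus $x_1$ is increasing, $x_2$ is increasing for $z\ge\sqrt5-2$, and $x_4$ is decreasing for $z\le\frac13$. The function $x_3$ is smallest at $z=(\sqrt{13}-3)/2$, where $\lambda K^3x_3>71$. Both pairs have $\lambda K^3<340$, so
$$x_3>0.208\qquad\text{for all }z.\tag{13}$$

If $y_0>\theta$, then $y_1=1/K+2x_1$. If also $y_1>\theta$, then $y_2=1/K+y_1/g+x_2$. These two expressions and $y_0$ are increasing for $z\ge0.27$, while $\theta$ is decreasing. Substitution gives the following bounds.

| point | quantity | $(1.68,\,5.87)$ | $(1.71,\,5.831)$ |
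|---|---|---|---|
| $z=0.27$ | $D$ | $<0.157$ | $<0.150$ |
| | $x_0$ | $>0.160$ | $>0.157$ |
| | $\theta$ | $<0.497$ | $<0.519$ |
| | $y_0$ | $>0.75$ | $>0.74$ |
| | $y_1$ | $>0.523$ | $>0.520$ |
| | $x_2$ | $>0.193$ | $>0.192$ |
| | $y_2$ | $>0.485$ | $>0.485$ |
| $z=\hat z$ | $D$ | $<0.209$ | $<0.220$ |
| | $x_4$ | $>0.223$ | $>0.223$ |
| | $\theta$ | $<0.483$ | $<0.499$ |
| | $y_2$ | $>0.496$ | $>0.501$ |
| any $z$ | $\lambda/K$ | $>0.286$ | $>0.293$ |

In particular, $y_0,y_1>\theta$ for all $z\ge0.27$, so the formulas for $y_1$ and $y_2$ are valid there. We distinguish three intervals.

*Interval $z\le0.27$.* Here $D-x_0$ is increasing, and it is negative at $0.27$. Also $y_0>1/\lambda>z$. So (A$_0$) holds.

*Interval $0.27\le z\le\hat z$.* Here $D<0.22<x_4$, $g<4.3$ and $x_2>0.192$. Moreover, $y_0,y_1>\theta\ge z$ and $y_2-z>0.485-0.298=0.187$. By (11) and (13),
$$y_3-z>\frac{0.187+0.192-0.22}{4.3}>0.036,\qquad y_4-z>\frac{0.036+0.208-0.22}g>0.$$
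So (A$_4$) holds.

*Interval $z\ge\hat z$.* Here $y_0,y_1,y_2>\theta$. By (13) and the table, $x_3+\lambda/K>\theta$. So (B$_2$) holds. ◀

The condition $P>1$ means that $K<\frac{1+z}{z(1-z)}$. The right-hand side decreases on $(0,\sqrt2-1]$, and its minimum over $(0,1)$ is $3+2\sqrt2$, attained at $\sqrt2-1$. The two formulas for the competitive ratio correspond to whether $z^*$ lies to the left or to the right of this point.

**Proof of Theorem 2.** The upper bound is Theorem 6. For the lower bound, let $\rho<\delta(\beta)$ be close enough to $\delta(\beta)$ that $\rho>1/\beta$ and $q(\rho)<0$. Put $\lambda=\beta\rho$ and $K=\beta\rho^2$. Since $\beta\le\frac12$,
$$1<\lambda<\tfrac12+\beta+\sqrt{\tfrac14+\beta^2}\le1+\tfrac1{\sqrt2}<1.71.$$
In particular, $z^*<\sqrt2-1$. So $P>1$ holds on $(0,z^*]$ as soon as it holds at $z^*$. By (12), this is equivalent to $\rho(\lambda-1)<2\lambda-1$, which is the inequality $q(\rho)<0$.

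By Proposition 13, the pair $(\lambda,K)$ is admissible. Theorem 10 and Observation 8 give a finite, monotone, $\beta$-accountable instance with competitive ratio at least $\rho$. Let $\rho\to\delta(\beta)$. ◀

### 3.2 The Range β ≥ 1/2

For larger $\lambda$, we use a smaller value of $K$.

▶ **Proposition 14.** *The pair $(\lambda,\frac{81}{16})$ is admissible for every $\lambda\in(1,\frac94]$.*

**Proof.** For $K=\frac{81}{16}$, we have
$$D=\tfrac9{16}z-\left(\tfrac94z-1\right)^2\le\tfrac9{16}z,$$
so $P=\frac{1+z}{1+D}>1$. By Lemma 12, it suffices to give certificates for $\lambda=\frac94$ and $z\le\frac59$. In this range, $y_0=\frac49(1+z)>z$.

The function $D-x_0$ is increasing on $(0,0.35]$ and negative at $0.35$. So (A$_0$) holds on this interval.

For $z\ge0.35$, we have $P\ge(1+z)/(1+\frac9{16}z)\ge\frac98$. Hence $x_2=\frac49zP^2\ge\frac9{16}z\ge D$. By (11),
$$g(y_1-z)\ge\tfrac49-\tfrac{97}{144}z>0.$$
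Furthermore, $gx_1=\frac49(1+z)$ and $gD\le\frac9{16}gz\le\frac9{16}(1+\frac9{16}z)$. Applying (11) again gives
$$g^2(y_2-z)\ge g(y_1-z)+gx_1-gD\ge0.32-0.55z>0.$$
So (A$_2$) holds. ◀

**Proof of Theorem 3.** The upper bound is Theorem 6.

For $\rho=9/(4\sqrt\beta)$, we have $\beta\rho\in(1,\frac94]$ and $\beta\rho^2=\frac{81}{16}$. Proposition 14 and Theorem 10 give $\rho^*(\beta)\ge9/(4\sqrt\beta)$.

Next, take the block instances with parameter $\frac12$ from the proof of Theorem 2, and change the parameter to $\beta$. The new objective $f'$ satisfies $f\le f'\le2\beta f$, so the competitive ratio drops by a factor of at most $2\beta$. Hence $\rho^*(\beta)\ge(2+\sqrt2)/(2\beta)$.

Finally, let $\beta\in[\frac12,0.501]$ and $1/\beta<\rho<(1+\sqrt2)/\sqrt\beta$. Then $K=\beta\rho^2<3+2\sqrt2$, so $P>1$ for all $z$. Also $1<\lambda=\beta\rho<(1+\sqrt2)\sqrt{0.501}<1.71$. Proposition 13 and Theorem 10 give $\rho^*(\beta)\ge\rho$. Let $\rho\to(1+\sqrt2)/\sqrt\beta$. ◀

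**Proof of Corollary 4.** For $\beta\le\frac12$, this is Theorem 2. For $\beta>\frac12$, the number $u:=(1+\sqrt2)/\sqrt\beta$ satisfies $q(u)=-u(\sqrt{2\beta}-1)^2<0$. Hence $\rho^*(\beta)\le u<\delta(\beta)$. ◀
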